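\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\TRS}{\textbf{TRS}}
\newcommand{\eTRS}{\textbf{eTRS}}
\newcommand{\LNGM}{\textbf{LNGM}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\spanl}{span}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Dimension-Free Eigenvalue Characterization of\\
Local Nonglobal Minima of Trust Region Subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the local non-global minimizer (\LNGM) of the trust region
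subproblem (\TRS) with an $n\times n$ matrix $A$. This point is needed when an
additional constraint cuts off the global minimizer. Its multiplier
$\lambda^*$ is known to be the second largest real eigenvalue of a pencil of
order $2n$.

We prove a form of this characterization in which $n$ does not appear. From
$k$ products with $A$ we form a pencil of order $2k$. Let $L$ bound the spread
of the spectrum of $A$, and let $\eta=-\lambda_{\min}(A)-\lambda^*$. As soon as
$27L/k^2\le\eta$, the second largest real eigenvalue of the small pencil
decreases to $\lambda^*$ with error at most $27L/k^2$. Its eigenvector gives the
\LNGM{} with relative error at most $18\sqrt{L/\eta}/k$. Neither bound depends
on the curvature at the \LNGM, and both are optimal up to constants among
deterministic matrix-vector methods. We also prove a converse. It leads to an
algorithm that uses $O(\sqrt{L/\epsilon}\,\log n)$ products on any instance,
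decides existence of the \LNGM{} up to an $O(\epsilon)$ perturbation of $A$, and
finds its multiplier and objective value to within $O(\epsilon)$.
\end{abstract}

\noindent{\bf Classification code:} 90C20, 90C26, 65F15, 68Q25

\tableofcontents

\section{Introduction}
We are concerned with large instances of the \emph{trust region subproblem}
\begin{equation}\tag{TRS}
\min\ q(x):=x^TAx+2a^Tx\quad\text{s.t.}\quad \|x\|^2\le\delta,
\end{equation}
where $A$ is a real symmetric $n\times n$ matrix, $a\in\R^n$ and $\delta>0$.
Mart\'inez \cite{Mar} showed that \TRS{} has at most one \emph{local non-global
minimizer}, \LNGM. This point can become the global solution once a constraint
$b^Tx\le\beta$ is added, as in the \emph{extended} subproblem \eTRS. Methods for
\eTRS{} and its relatives therefore compute it, e.g.,~\cite{STW,BP,RGN}.

The multiplier of a global minimizer on the boundary is the largest real
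eigenvalue of the pencil
\begin{equation}\label{eq:M}
M(\lambda)=\begin{bmatrix}-I&A+\lambda I\\ A+\lambda I&-\frac1\delta aa^T\end{bmatrix},
\end{equation}
see \cite{GGM,AINT}. Salahi, Taati and Wolkowicz \cite{STW} proved that the
\LNGM{} is obtained from the second largest real eigenvalue and its eigenvector.
Rontsis, Goulart and Nakatsukasa \cite{RGN} showed that this eigenvalue is the
second rightmost one in the complex plane, and they obtained a test for
existence. Their result concerns second order sufficient minimizers, and by
Wang and Xia \cite{WX} every \LNGM{} is of this kind. Related results for cubic
regularization and for general quadratic constraints appear in
\cite{WSX,TS,AZY}. Other algorithms for the \LNGM{} are given in \cite{Mar,For}.

The characterizations in \cite{STW,RGN} involve an indefinite pencil of order
$2n$, and they do not say how many products with $A$ are needed. For the
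\emph{global} minimizer this question is well understood. There are linear time
algorithms \cite{HK}, as well as error bounds \cite{ZSL,CD,JW} for the Lanczos
method of \cite{GLRT}. Those analyses use the positive semidefinite Hessian of
the Lagrangian. At the \LNGM{} this Hessian is indefinite. Moreover, the
curvature along the sphere can be arbitrarily small, so that a tiny
perturbation removes the \LNGM. We know of no earlier dimension-free bound for
computing it.

In this paper we show that the theorem of \cite{STW} is the limiting case of a
theorem about pencils of order $2k$, each built from $k$ Lanczos steps. The
second largest real eigenvalues of these pencils decrease to the multiplier of
the \LNGM{} at the optimal rate $O(1/k^2)$. There is no logarithmic factor and no
dependence on the dimension or the curvature. The error also obeys a linear
bound, with the conjugate gradient factor of the positive part of the Hessian
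of the Lagrangian. The same pencils give an approximate counterpart of the
existence test in \cite{RGN}.

The small pencil comes from compressing $(A+\lambda I)^2$ rather than
$A+\lambda I$. This device underlies SYMMLQ \cite{PS} and second order relative
spectra \cite{LS}. The compressed problem itself is written down by Zhou, Bai
and Li \cite{ZBL}, who seek the global minimizer and drop the one term that
distinguishes it from the usual projection. We show that for the \LNGM{} this
term has to be kept. The main new step is Lemma~\ref{lem:test}, which uses the
second order condition at the \LNGM{} in place of a spectral gap.

\subsection{Notation and Preliminaries}
The eigenvalues of $A$ are $\lambda_1\le\dots\le\lambda_n$, with orthonormal
eigenvectors $q_1,\dots,q_n$. We write $X\succeq0$ for positive semidefiniteness,
$e_j$ for the unit vectors, and $G[t_0,t_1,t_2]$ for a divided difference, with
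repeated nodes allowed. All computations are in exact arithmetic. Dividing $x$
and $a$ by $\sqrt\delta$ changes neither $A$ nor the multipliers, so we can
normalize the radius.

\begin{assumption}
Throughout, $\delta=1$, $n\ge2$, $a\ne0$, and $L$ is a positive number with
$L\ge\lambda_n-\lambda_1$.
\end{assumption}

We need the following classical polynomials.

\begin{lemma}[Fej\'er Polynomials]\label{lem:fejer}
For an integer $m\ge1$ and $\Lambda>0$, let
\[
f(t)=f_{m,\Lambda}(t):=\prod_{j=1}^{m-1}\Big(1-\frac{t}{\Lambda\sin^2(j\pi/m)}\Big),
\qquad c:=\frac{m^2-1}{3\Lambda}.
\]
Then
\begin{align}
&0\le f(t)\le1,\quad tf(t)\le\Lambda/m^2,\quad (1+ct)f(t)\le1
&&\text{for }0\le t\le\Lambda,\label{eq:fpos}\\
&1+c|t|\le f(t)\le e^{c|t|}&&\text{for }t\le0.\label{eq:fneg}
\end{align}
\end{lemma}
\begin{proof}
The case $m=1$ is trivial, so let $m\ge2$. The standard identity
$f(\Lambda\sin^2\vartheta)=\sin^2(m\vartheta)/(m^2\sin^2\vartheta)$ gives the
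first two bounds in \eqref{eq:fpos}, and it gives $f'(0)=-c$. Thus $c$ is the
sum of the reciprocals of the zeros. The product form now yields
\eqref{eq:fneg}. It also yields $f(t)\le e^{-ct}\le1/(1+ct)$ between $0$ and the
smallest zero. That zero is at least $4\Lambda/m^2$, so beyond it
$(1+ct)f(t)\le\frac14+\frac13$.
\end{proof}

\subsection{Outline}
Section~\ref{sec:lngm} recalls the facts we use about the \LNGM{} and proves the
main result, Theorem~\ref{thm:main}. Section~\ref{sec:exist} contains the
converse and the matching lower bounds. The algorithm is in
Section~\ref{sec:alg}, and we conclude in Section~\ref{sec:concl}.

\section{The \LNGM{} from a Pencil of Order $2k$}\label{sec:lngm}

\subsection{Background on the \LNGM}
Let
\[
x(\lambda):=-(A+\lambda I)^{-1}a,\qquad
\phi(\lambda):=\|x(\lambda)\|^2=\sum_{i=1}^n\frac{(q_i^Ta)^2}{(\lambda_i+\lambda)^2}.
\]
The function $\phi$ is strictly convex on $(-\lambda_2,-\lambda_1)$.

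\begin{theorem}[Optimality Conditions, \cite{Mar,WX}]\label{thm:mar}
If $x^*$ is an \LNGM, then $x^*=x(\lambda^*)$ for a multiplier $\lambda^*\ge0$ with
\begin{equation}\label{eq:opt}
-\lambda_2<\lambda^*<-\lambda_1,\qquad\phi(\lambda^*)=1,\qquad\phi'(\lambda^*)>0.
\end{equation}
Conversely, if $\lambda^*>0$ satisfies \eqref{eq:opt}, then $x(\lambda^*)$ is the
unique \LNGM.\qed
\end{theorem}

\begin{corollary}\label{cor:exist}
Suppose that $q_1^Ta\ne0$ and that $\phi(\sigma)<1$ for some nonnegative
$\sigma\in(-\lambda_2,-\lambda_1)$. Then the \LNGM{} exists and $\lambda^*>\sigma$.
\end{corollary}
\begin{proof}
The convex function $\phi$ tends to infinity at $-\lambda_1$. It therefore
crosses the level $1$ in $(\sigma,-\lambda_1)$ with positive slope.
\end{proof}

The following is the result that we strengthen.

\begin{theorem}[Salahi, Taati and Wolkowicz, \cite{STW}]\label{thm:stw}
If $x^*$ is an \LNGM, then $\lambda^*$ is the second largest real eigenvalue of
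$M$. Any eigenvector $(y_1,y_2)$ for $\lambda^*$ has $a^Ty_2\ne0$, and
$x^*=-y_1/(a^Ty_2)$.\qed
\end{theorem}

\subsection{Characterization using a Compressed Pencil}
Let $\K_k:=\spanl\{a,Aa,\dots,A^{k-1}a\}$. With $k$ products, the Lanczos process
gives an orthonormal basis $U_k=[u_1,\dots,u_k]$ of $\K_k$ and a tridiagonal
matrix $T_k=U_k^TAU_k$ such that
\[
u_1=a/\|a\|,\qquad AU_k=U_kT_k+\beta_ku_{k+1}e_k^T.
\]
If the process terminates at step $\bar k$, that is $\beta_{\bar k}=0$, then
every object with index $k>\bar k$ is taken to be the one with index $\bar k$.
We define the \emph{compressed pencil}
\begin{equation}\label{eq:Mk}
M_k(\lambda):=\begin{bmatrix}-I&T_k+\lambda I\\
T_k+\lambda I&\ \beta_k^2e_ke_k^T-\|a\|^2e_1e_1^T\end{bmatrix}.
\end{equation}
Apart from the term $\beta_k^2$ in its last entry, this is the pencil
\eqref{eq:M} of \TRS{} restricted to $\K_k$. The Schur complement of its leading
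block is
\[
S_k(\lambda):=(T_k+\lambda I)^2+\beta_k^2e_ke_k^T-\|a\|^2e_1e_1^T
=U_k^T\big[(A+\lambda I)^2-aa^T\big]U_k.
\]
Hence $\det M_k=\pm\det S_k$, and for real $\lambda$
\begin{equation}\label{eq:psd}
S_k(\lambda)\succeq0\iff |a^Tv|\le\|(A+\lambda I)v\|\quad\text{for all }v\in\K_k.
\end{equation}

\begin{lemma}[Real Eigenvalues of $M_k$]\label{lem:real}
Let $\lambda\in\R$.
\begin{enumerate}
\item $\lambda$ is an eigenvalue of $M_k$ if, and only if, the smallest eigenvalue
of $S_k(\lambda)$ is zero. The null space of $S_k(\lambda)$ then has dimension one.
\item If $S_{k+1}(\lambda)\succeq0$, then $S_k(\lambda)\succeq0$.
\item If $(A+\lambda I)x=-a$ for some $\|x\|\le1$, then $S_k(\lambda)\succeq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $S_k(\lambda)$ has two nonpositive eigenvalues. Then
$\|(A+\lambda I)v\|\le|a^Tv|$ on a two-dimensional subspace of $\K_k$. Choose
$v\ne0$ in this subspace with $a^Tv=0$. It is an eigenvector of $A$ orthogonal
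to $a$, hence orthogonal to $\K_k$, a contradiction. This proves item 1. Items 2
and 3 follow from \eqref{eq:psd}, the latter because $a^Tv=-x^T(A+\lambda I)v$.
\end{proof}

For the rest of this section we suppose that the \LNGM{} $x^*$ exists. We set
\[
D:=A+\lambda^*I,\qquad d_i:=\lambda_i+\lambda^*,\qquad \eta:=-d_1,\qquad
p_i:=(q_i^Tx^*)^2.
\]
Then $\eta>0$, $0<d_2\le d_n\le L-\eta$, $a=-Dx^*$, and
\begin{equation}\label{eq:second}
\sum_{i=1}^np_i=1,\qquad
\frac12\phi'(\lambda^*)=-\sum_{i=1}^n\frac{p_i}{d_i}
=\frac{p_1}{\eta}-\sum_{i\ge2}\frac{p_i}{d_i}>0.
\end{equation}
In particular $p_1>0$. By Lemma~\ref{lem:real} we have $S_k(\lambda^*)\succeq0$.
To locate an eigenvalue of $M_k$, we show that semidefiniteness fails from just
above $\lambda^*$ all the way to the pole $-\lambda_1=\lambda^*+\eta$.

\begin{lemma}[Test Vectors]\label{lem:test}
Let $J$ be a polynomial of degree at most $k-1$ with $J(0)=1$ and only real
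positive zeros, and let $G:=1/J$. Let $0<s\le4\eta/3$ and $\xi:=s/\eta$. Define
\begin{gather*}
g_0:=G(-s),\quad g_1:=G'(-s),\quad g_2:=G[-s,-s,-\eta],\quad
g_3:=\frac{1+\xi}{\eta^2}\,G(-\eta),\\
P(t):=J(t)\big(g_0+g_1(t+s)+(g_2-g_3)(t+s)^2\big).
\end{gather*}
Then the $g_j$ are nonnegative, and
\begin{equation}\label{eq:coef}
g_0+g_1s+g_2s^2\le1,\qquad g_3s^2\le\xi^2(1+\xi).
\end{equation}
Moreover, $S_k(\lambda^*+s)\not\succeq0$ whenever
\begin{equation}\label{eq:crit}
\sum_{i\ge2}p_i\,\frac{d_i^2P(d_i)^2-3s^2}{(d_i+s)^2}\le s\,\phi'(\lambda^*).
\end{equation}
\end{lemma}
\begin{proof}
The function $G$ is a product of factors $(1-t/t_j)^{-1}$ with $t_j>0$. So $G$ and
all its derivatives are nonnegative on $(-\infty,0]$. Hence the $g_j$ are
nonnegative, $G(-\eta)\le1$, and $G[-s,-s,t]$ is nondecreasing for $t\le0$. We
obtain \eqref{eq:coef} by putting $t=0$ in the identity
\[
G(t)=g_0+g_1(t+s)+G[-s,-s,t]\,(t+s)^2,\qquad t\le0.
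\]
The same identity shows that, for $t\le0$,
\[
1-P(t)=(t+s)^2J(t)\big(G[-s,-s,t]-g_2+g_3\big).
\]
Therefore $r(t):=(1-P(t))/(t+s)^2$ is a polynomial of degree at most $k-1$, and
\[
r(-\eta)=J(-\eta)g_3=(1+\xi)/\eta^2.
\]
This includes the case $s=\eta$.

Let $v:=r(D)a\in\K_k$. From $a=-Dx^*$ and \eqref{eq:second} we get
\begin{equation}\label{eq:key}
2a^Tv-\|(D+sI)v\|^2-1=s\,\phi'(\lambda^*)+\sum_{i=1}^np_iW(d_i),
\end{equation}
where
\[
W(t):=t^2\big(2r(t)-(t+s)^2r(t)^2\big)-1+\frac{2s}{t}.
\]
At the negative eigenvalue,
\[
W(-\eta)=2(1+\xi)-(1-\xi^2)^2-1-2\xi=\xi^2(2-\xi^2)>0.
\]
For $t>0$ we use $2r-(t+s)^2r^2=(1-P^2)/(t+s)^2$ and find
\[
W(t)=\frac{3s^2+2s^3/t-t^2P(t)^2}{(t+s)^2}\ge\frac{3s^2-t^2P(t)^2}{(t+s)^2}.
\]
Since $p_1>0$, condition \eqref{eq:crit} makes \eqref{eq:key} positive. Then
$(a^Tv)^2\ge2a^Tv-1>\|(D+sI)v\|^2$, and \eqref{eq:psd} completes the proof.
\end{proof}

We apply the lemma with two choices of $J$. Let $\gamma:=\min\{\eta,d_2\}$ and
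\begin{equation}\label{eq:E}
\rho:=\frac{\sqrt{d_n}-\sqrt{d_2}}{\sqrt{d_n}+\sqrt{d_2}},\qquad
E'_k:=\frac{27L}{k^2},\qquad
E''_k:=\frac{16\,(kL/\gamma)^4}{\phi'(\lambda^*)}\,\rho^{2k-2}.
\end{equation}
These numbers are defined by \eqref{eq:E} for all $k\ge1$, also beyond $\bar k$,
with $0^0=1$.

\begin{lemma}\label{lem:cover}
We have $S_k(\lambda^*+s)\not\succeq0$ in each of the following cases:
\begin{enumerate}
\item $E'_k\le\eta$ and $E'_k\le s\le4\eta/3$;
\item $s>0$ and $E''_k\le s\le\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Take $m=\lceil k/3\rceil$ and $J=f_{m,L}^3$, which has degree $3(m-1)\le k-1$.
Let $t_*:=L/m^2$, so that $t_*\le E'_k/3$. For $0\le t\le L$, the bounds
\eqref{eq:coef} and \eqref{eq:fpos} give
\[
|tP(t)|\le\max\{1,\xi^2(1+\xi)\}\,t\Big(1+\frac ts\Big)^2f_{m,L}(t)^3
\le\max\{1,\xi^2(1+\xi)\}\,t_*\Big(1+\frac{t_*}s\Big)^2.
\]
If $\xi\le1$, we use $t_*\le s/3$ and obtain $|tP(t)|\le\frac{32}{27}s$. If
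$1\le\xi\le\frac43$, we use $t_*\le\eta/3=s/(3\xi)$ and obtain
\[
|tP(t)|\le\frac{(1+\xi)(3\xi+1)^2}{27\xi}\,s\le\frac{175}{108}\,s.
\]
Both constants are less than $\sqrt3$. So the left side of \eqref{eq:crit} is
nonpositive.

2. Let $J$ be the Chebyshev polynomial of degree $k-1$ for $[d_2,d_n]$, scaled so
that $J(0)=1$. (If $d_2=d_n$, let $J=(1-t/d_2)^{k-1}$.) Then $|J|\le2\rho^{k-1}$ on
$[d_2,d_n]$. Since the zeros of $J$ are at least $d_2$,
\[
g_0\le1,\qquad g_1\le G'(0)\le\frac{k-1}{d_2},\qquad
g_2\le\frac{G''(0)}2\le\frac{k(k-1)}{2d_2^2},\qquad g_3\le\frac2{\eta^2}.
\]
For $i\ge2$ we have $0<d_i+s\le L$, and therefore
$|P(d_i)|\le4(kL/\gamma)^2\rho^{k-1}$. The left side of \eqref{eq:crit} is at most
$\max_{i\ge2}P(d_i)^2\le E''_k\,\phi'(\lambda^*)$.
\end{proof}

We now come to the main result.

\begin{theorem}[Dimension-Free Characterization of the \LNGM]\label{thm:main}
Let $x^*$ be an \LNGM{} with multiplier $\lambda^*$, and let
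$\eta=-\lambda_1-\lambda^*$. Suppose that $E_k:=\min\{E'_k,E''_k\}\le\eta$. This
holds in particular for all $k\ge\sqrt{27L/\eta}$.
\begin{enumerate}
\item For every $j\ge k$, the largest real eigenvalue of $M_j$ is simple, and $M_j$
has a second largest real eigenvalue $\nu_j$. These satisfy
\[
\lambda^*\le\dots\le\nu_{k+1}\le\nu_k\le\lambda^*+E_k\le\lambda^*+\frac{27L}{k^2}.
\]
\item Let $(y_1,y_2)$ be a real eigenvector of $M_k$ for $\nu_k$. Then
$e_1^Ty_2\ne0$, and
\begin{equation}\label{eq:xk}
x_k:=-\frac{U_ky_1+\beta_k(e_k^Ty_2)\,u_{k+1}}{\|a\|\,e_1^Ty_2}
\end{equation}
is a unit vector with
\[
\|x_k-x^*\|\le\sqrt{\frac{12(\nu_k-\lambda^*)}{\eta}}\le\frac{18}{k}\sqrt{\frac L\eta}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
1. Let $j\ge k$. By Lemmas~\ref{lem:cover} and~\ref{lem:real},
\begin{equation}\label{eq:notpsd}
S_j(\lambda^*+s)\not\succeq0\qquad\text{whenever }s>0\text{ and }E_k\le s\le\eta.
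\end{equation}
In particular $S_j(-\lambda_1)\not\succeq0$. For $\lambda>-\lambda_1$ we have
$S_j'(\lambda)=2(T_j+\lambda I)\succ0$. So on $[-\lambda_1,\infty)$ the smallest
eigenvalue of $S_j$ increases strictly, from a negative value to infinity. By
Lemma~\ref{lem:real}, $M_j$ has exactly one eigenvalue in this interval. At that
point $S_j$ has nullity one and $S_j'\succ0$. Hence $(\det S_j)'\ne0$ there, and the
eigenvalue is simple.

Since $S_j(\lambda^*)\succeq0$, we can define
\begin{equation}\label{eq:nu}
\nu_j:=\max\{\lambda\le-\lambda_1:S_j(\lambda)\succeq0\}\in[\lambda^*,-\lambda_1).
\end{equation}
The smallest eigenvalue of $S_j$ vanishes at $\nu_j$ and is negative on
$(\nu_j,-\lambda_1]$. By Lemma~\ref{lem:real}, $\nu_j$ is the second largest real
eigenvalue of $M_j$, and $\nu_{j+1}\le\nu_j$. The upper bound follows from
\eqref{eq:notpsd}.

2. The eigenvector equations read $y_1=(T_k+\nu_kI)y_2$ and $S_k(\nu_k)y_2=0$. Hence
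$v:=U_ky_2$ is nonzero and $|a^Tv|=\|(A+\nu_kI)v\|$. This number is positive, as
$-\lambda_2<\nu_k<-\lambda_1$. Formula \eqref{eq:xk} says that
$x_k=-(A+\nu_kI)v/(a^Tv)$. Therefore $\|x_k\|=1$ and $x_k^Tx(\nu_k)=1$.

Let $s:=\nu_k-\lambda^*$ and $\xi:=s/\eta$. If $\xi\ge\frac13$, then
$\|x_k-x^*\|^2\le4\le12\xi$. Now let $\xi\le\frac13$. From
$x(\nu_k)=(D+sI)^{-1}Dx^*$ we get
\[
\|x_k-x(\nu_k)\|^2=\phi(\nu_k)-1=\sum_{i=1}^n\frac{p_id_i^2}{(d_i+s)^2}-1
\le\frac1{(1-\xi)^2}-1\le\frac{15}4\xi.
\]
Using $(d_i+s)^2\ge4sd_i$ and \eqref{eq:second}, we also get
\[
\|x(\nu_k)-x^*\|^2=\sum_{i=1}^n\frac{p_is^2}{(d_i+s)^2}
\le\frac{\xi^2}{(1-\xi)^2}+\frac s4\sum_{i\ge2}\frac{p_i}{d_i}
\le\frac34\xi+\frac14\xi.
\]
Thus $\|x_k-x^*\|^2\le2(\frac{15}4+1)\xi\le12\xi$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:stw} is the limit $k\to\infty$. Indeed $E_k\to0$, while
$M_k=M_{\bar k}$ for $k\ge\bar k$, so $M_{\bar k}$ yields $\lambda^*$ and $x^*$
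exactly. The subspace $\K_{\bar k}$ is invariant under $A$ and contains $q_1$. Hence
$M$ is orthogonally congruent to the direct sum of $M_{\bar k}$ and a pencil whose
eigenvalues are real and at most $-\lambda_2<\lambda^*$.
\end{remark}

\section{Existence and Sharpness}\label{sec:exist}

\subsection{A Converse}
We no longer assume that the \LNGM{} exists. If it does, then $S_k(\sigma)\succeq0$
for some nonnegative $\sigma\in(-\lambda_2,-\lambda_1)$, namely $\sigma=\lambda^*$.
We now show that this condition is also sufficient, up to a perturbation of $A$
of size $O(L/k^2)$.

\begin{theorem}[Existence up to a Small Perturbation]\label{thm:conv}
Let $\epsilon>0$, $m=\lceil\sqrt{L/\epsilon+2}\,\rceil$ and $k\ge4m$. Suppose that
\[
S_k(\sigma)\succeq0,\qquad\max\{0,-\lambda_2-\epsilon\}\le\sigma\le-\lambda_1+\epsilon.
\]
\begin{enumerate}
\item There is a symmetric $\tilde A$ with $\|\tilde A-A\|\le10\epsilon$ such that
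\TRS{} with data $(\tilde A,a)$ has an \LNGM.
\item There is $x\in\K_k$ with $\|x\|\le1$ and $\|(A+\sigma I)x+a\|\le12\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
In this proof $D:=A+\sigma I$ and $d_i:=\lambda_i+\sigma$. Let
$\Lambda:=(m^2-1)\epsilon\ge L+\epsilon$. Then $d_1\le\epsilon$, and
$-\epsilon\le d_i\le\Lambda$ for $i\ge2$. Take $f=f_{m,\Lambda}$, so that
$c=1/(3\epsilon)$ in Lemma~\ref{lem:fejer}. For $\alpha\in[0,c]$ define the
polynomials
\[
w(t):=1-(1+\alpha t)f(t)^2,\qquad h(t):=w(t)/t.
\]
We claim that $\alpha$ can be chosen so that
\begin{equation}\label{eq:wh}
|w(t)|\le1\quad\text{and}\quad|h(t)|\ge\frac1{|t|+6\epsilon}
\qquad\text{for }t=d_1,\dots,d_n.
\end{equation}
For $0<t\le\Lambda$, \eqref{eq:fpos} gives $0\le(1+\alpha t)f(t)^2\le1/(1+ct)$.
Hence $t/(t+3\epsilon)\le w(t)\le1$. For $-\epsilon\le t<0$, let
$u:=c|t|\le\frac13$. Then \eqref{eq:fneg} gives
\[
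\frac{|t|}{6\epsilon}=\frac u2\le(1-u)(1+u)^2-1\le-w(t)\le e^{2/3}-1<1.
\]
So for every $\alpha$ the inequalities in \eqref{eq:wh} hold on
$[-\epsilon,\Lambda]$, at $t=0$ by continuity.

It remains to treat $d_1<-\epsilon$. Let $u:=c|d_1|$. If $f(d_1)^2\le2$, we take
$\alpha=0$ and have $2u\le-w(d_1)\le1$. Otherwise $(1+\alpha d_1)f(d_1)^2$ exceeds
$2$ at $\alpha=0$, while at $\alpha=c$ it is at most
$\max\{0,(1-u)e^{2u}\}\le e/2<2$. Some intermediate $\alpha$ then gives
$w(d_1)=-1$. This proves \eqref{eq:wh}.

Let $z:=h(D)a$ and $v:=h(D)^2a$. Since $\deg h\le2m-2$, both $v$ and $Dv$ lie in
$\K_k$. By \eqref{eq:psd} and \eqref{eq:wh},
\[
\|z\|^2=a^Tv\le\|Dv\|=\|w(D)z\|\le\|z\|.
\]
Hence
\begin{equation}\label{eq:reg}
\sum_{i=1}^n\frac{(q_i^Ta)^2}{(|d_i|+6\epsilon)^2}\le\|z\|^2\le1.
\end{equation}

Let $\tilde A+\sigma I$ have the eigenvectors $q_i$, with eigenvalue
$-|d_1|-7\epsilon$ for $i=1$ and $|d_i|+7\epsilon$ for $i\ge2$. Then
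$\|\tilde A-A\|\le9\epsilon$, and $\|(\tilde A+\sigma I)^{-1}a\|<1$ by
\eqref{eq:reg}. If $q_1^Ta=0$, we apply to $\tilde A$ an orthogonal similarity close
to the identity, so that its first eigenvector is not orthogonal to $a$. The strict
inequality persists, and Corollary~\ref{cor:exist} proves item 1.

For item 2 take $x:=-Dv=-w(D)z$. Then $\|x\|\le1$ and
$Dx+a=(I-w(D)^2)h(D)^{-1}z$. At each $t=d_i$,
\[
0\le\frac{1-w^2}{|h|}\le\frac{2(1-|w|)}{|h|}=2\Big(\frac1{|h|}-|t|\Big)\le12\epsilon.
\qedhere
\]
\end{proof}

\subsection{Sharpness of the Bounds}
The orders $L/k^2$ and $\sqrt{L/\eta}/k$ in Theorem~\ref{thm:main} cannot be
improved. The proof uses Chebyshev nodes and a resisting oracle, as in
Nemirovsky's bounds for linear equations \cite{Nem}; see also \cite{CD}.

\begin{theorem}[Lower Bounds]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let
$L/k^2\le\eta_0\le L/2$ and $n=4k+4$. Consider the instances with
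$\lambda_n-\lambda_1\le L$ that have an \LNGM{} with $\eta_0/2\le\eta\le\eta_0$.
Suppose that a deterministic method receives $a$, makes $k$ products with $A$, and
returns $(\hat\lambda,\hat x)$. Then each of the inequalities
\[
|\hat\lambda-\lambda^*|\ge c_0\frac L{k^2},\qquad
\|\hat x-x^*\|\ge\frac{c_0}k\sqrt{\frac L\eta}
\]
holds on one of these instances.
\end{theorem}
\begin{proof}
Let $m:=2k+1$, $s:=L/(144m^2)$ and $\omega:=s/(2\eta_0)<10^{-3}$. For
$j=0,\dots,2m$ let
\[
t_j:=s+\frac L4\sin^2\frac{j\pi}{4m},\qquad\text{so that}\qquad
t_0=s,\quad 9j^2s\le t_j\le\frac L2.
\]
Let $\kappa_0=\kappa_{2m}=1$, and let $\kappa_j=2$ otherwise. The discrete
orthogonality of the Chebyshev polynomials gives
\begin{equation}\label{eq:alt}
\sum_{j=0}^{2m}(-1)^j\kappa_j\,p(t_j)=0\qquad\text{for all polynomials $p$ with }
\deg p\le2m-1.
\end{equation}

\emph{Two instances.} Index the coordinates by $-1,0,\dots,2m$. Let
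$D:=\Diag(-\eta_0,t_0,\dots,t_{2m})$ and $A:=D-I$. For $j\ge0$ set
$a_j:=s\sqrt{\omega\kappa_j}$. Set $a'_j:=\sqrt2\,a_j$ for odd $j\ge1$ and $a'_j:=0$
for even $j$. The sums $\Sigma:=\sum_{j\ge0}a_j^2/t_j^2$ and
$\Sigma':=\sum_{j\ge0}(a'_j)^2/t_j^2$ satisfy
\[
\omega\le\Sigma\le1.03\,\omega,\qquad\Sigma'\le0.06\,\omega.
\]
Finally set $a_{-1}=a'_{-1}:=\eta_0\sqrt{1-\Sigma}$.

For $(A,a)$ we have $\phi(1)=1$ and
$\frac12\phi'(1)\ge(1-\Sigma)/\eta_0-\Sigma/s>0$. So $x^*=-D^{-1}a$ is the \LNGM,
with multiplier $1$ and $\eta=\eta_0$.

For $(A,a')$ we have $\phi(1)\le1-0.94\,\omega$. By Corollary~\ref{cor:exist} there
is an \LNGM{} with multiplier $1+\zeta$, where $0<\zeta<\eta_0$. The equation
$\phi(1+\zeta)=1$ implies
\[
1-\Sigma\le(1-\zeta/\eta_0)^2\le1-0.94\,\omega.
\]
Hence $s/5\le\zeta\le\eta_0/2$, and both instances belong to the stated class.

\emph{Distance from the Krylov space.} Let $f_j:=f_{m,L/4}(t_j-s)$. Then $f_0=1$,
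and $0\le f_j\le\min\{1,4/j^2\}$ for $j\ge1$. Define $z$ by $z_{-1}:=0$ and
$z_j:=(-1)^jf_ja_j$ for $j\ge0$. By \eqref{eq:alt}, $z$ is orthogonal to the space
$\K_{m+1}$ of $(A,a)$. Moreover
\[
\|z\|^2\le6\omega s^2,\qquad
|z^Tx^*|\ge\omega s\Big(1-\sum_{j\ge1}\frac2{9j^2}\Big)\ge\frac{\omega s}2.
\]
So the distance from $x^*$ to $\K_{m+1}=\K_{2k+2}$ is at least $\sqrt{\omega/24}$.

\emph{The oracle.} Reduce $A$ orthogonally to tridiagonal matrices $T$ and $T'$ of
order $n$, by the Lanczos process started from $a$ and from $a'$, respectively,
and continued arbitrarily after termination. By \eqref{eq:alt},
$a^TA^ja=(a')^TA^ja'$ for $0\le j\le2m-1$. Hence $\|a\|=\|a'\|$ and the leading
$m\times m$ blocks of $T$ and $T'$ agree. In particular their first $2k$ columns
agree.

We give the method the vector $\|a\|e_1$. We build an orthogonal matrix $V$ with
first column $v_1=e_1$ while the method runs. At the $i$th query, the columns
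$v_1,\dots,v_{2i-1}$ are already fixed. Choose $v_{2i}$ so that the query vector
lies in $\spanl\{v_1,\dots,v_{2i}\}$, and then choose any admissible $v_{2i+1}$. The
product of $VTV^T$ with the query vector is now determined, and it equals the
product with $VT'V^T$. After the last query, choose $v_{2k+2}$ so that
$\hat x\in\spanl\{v_1,\dots,v_{2k+2}\}$, and complete $V$.

The method returns the same answer for $VTV^T$ and $VT'V^T$, which are rotations of
our two instances. On one of them $|\hat\lambda-\lambda^*|\ge s/10$. The matrix $T$
is unreduced, so on the first instance $\hat x\in\K_{2k+2}$ and
$\|\hat x-x^*\|^2\ge s/(48\eta_0)$. Since $s\ge L/(1296k^2)$, the result follows.
\end{proof}

The choice $\eta_0=L/k^2$ shows that a threshold of order $\sqrt{L/\eta}$ on $k$ is
also necessary for locating $x^*$. We next show that Theorem~\ref{thm:main} is false
for the usual Lanczos projection.

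\begin{theorem}[The Term $\beta_k^2$ Is Needed]\label{thm:gltr}
For every $k\ge2$ there is an instance with $L=3$ and an \LNGM{} with
$\eta\ge1/(2k)$, such that deleting $\beta_k^2e_ke_k^T$ from \eqref{eq:Mk} gives a
pencil whose second largest real eigenvalue is less than $\lambda^*-1$.
\end{theorem}
\begin{proof}
Let $D_0$ be diagonal, with the entry $-1/k$ and $k-1$ distinct entries in $[1,2]$.
Choose a unit vector $x$ without zero entries such that $x^TD_0^{-1}x=0$. The
function $\phi_0(s):=\|(D_0+sI)^{-1}D_0x\|^2$ is strictly convex on $(-1,1/k)$, and
it has its minimum $1$ at $s=0$. The Lanczos process started from $D_0x$ reduces
$D_0$ to an unreduced tridiagonal matrix $T$. With $\alpha:=\|D_0x\|$ and
$y(s):=\alpha(T+sI)^{-1}e_1$, we have $\phi_0(s)=\|y(s)\|^2$. By Cramer's rule,
$e_k^Ty(s)$ is a nonzero constant divided by $\det(T+sI)$. Thus
$\zeta:=e_k^Ty(0)\ne0$, and differentiation gives
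$e_k^TT^{-1}y(0)=\zeta\tr T^{-1}$.

For small $\epsilon>0$ let
\[
A:=\begin{bmatrix}T&\epsilon e_k\\ \epsilon e_k^T&1\end{bmatrix}-I,\qquad
a:=(1+\epsilon^3)\alpha e_1.
\]
Eliminating the last unknown from the system $(A+I)x=-a$ replaces $T$ by
$T-\epsilon^2e_ke_k^T$. Hence
\[
\phi(1)=1+\epsilon^2\zeta^2(1+2\tr T^{-1})+O(\epsilon^3)<1,
\]
because $\tr T^{-1}\le-1$. By Corollary~\ref{cor:exist} the \LNGM{} exists and
$\lambda^*>1$. For fixed $s\in(0,1/k)$ we have $\phi(1+s)\to\phi_0(s)>1$ as
$\epsilon\to0$. So $\lambda^*\to1$ and $\eta\to1/k$.

On the other hand $T_k=T-I$. The determinant of the pencil without $\beta_k^2$, at
$\lambda=1+s$, is
\[
\pm\det(T+sI)^2\big(1-(1+\epsilon^3)^2\phi_0(s)\big).
\]
The double zeros of the first factor cancel against the poles of $\phi_0$. Exactly
one real root satisfies $s>-1$. So the second largest real eigenvalue is at most $0$.
\end{proof}

For the same instances and $k\ge162$, the pencil $M_k$ has error at most $81/k^2$.

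\section{Algorithm for the \LNGM}\label{sec:alg}

\subsection{Main Algorithm}
The following algorithm needs no information about $\eta$ or about the existence of
the \LNGM. Like the algorithm in \cite{STW}, it begins with the two smallest
eigenvalues of $A$, but estimates are enough.

\begin{algorithm}\label{alg:main}
\textbf{INPUT:} $A$, $a$, $\epsilon\in(0,L]$, and an interval of length $L$ that
contains the spectrum of $A$.
\begin{enumerate}
\item Compute $\theta_i\in[\lambda_i,\lambda_i+\epsilon]$ for $i=1,2$, and set
$\tau:=\epsilon-\theta_1$.
\item Run $k:=4\lceil\sqrt{L/\epsilon+2}\,\rceil$ Lanczos steps from $a$.
\item If $S_k(\tau)\succeq0$, set $\sigma:=\tau$. Otherwise let $\sigma$ be the
largest real eigenvalue of $M_k$ below $\tau$.
\item If $\sigma<\max\{0,-\theta_2\}$, report that there is no \LNGM{} and STOP.
\item Let $\hat x$ minimize $\|(A+\sigma I)x+a\|$ over $x\in\K_k$, $\|x\|\le1$.
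\end{enumerate}
\textbf{OUTPUT:} $\sigma$ and $\hat q:=a^T\hat x-\sigma$.
\end{algorithm}

Steps 3 to 5 involve only matrices of order $O(k)$ and need no further products with
$A$. For Step 1 we use the randomized block Krylov method of Musco and Musco
\cite[Theorem 1]{MM} with block size two. For a matrix $B\succeq0$, it uses
$O(\log n/\sqrt{\epsilon'})$ products and, with probability at least $0.99$, returns
lower estimates of the two largest eigenvalues with error at most $\epsilon'\|B\|$.
We apply it with $\epsilon'=\epsilon/L$ and $B=\bar\lambda I-A$, where $\bar\lambda$
is the right end of the given interval. In total the algorithm makes
$O(\sqrt{L/\epsilon}\,\log n)$ products with $A$.

\begin{theorem}\label{thm:alg}
Suppose that Step 1 of Algorithm~\ref{alg:main} succeeds.
\begin{enumerate}
\item If the algorithm stops in Step 4, then \TRS{} has no \LNGM. Otherwise, some
symmetric perturbation of $A$ of norm at most $10\epsilon$ gives a \TRS{} that has one.
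\item If \TRS{} has an \LNGM{} $x^*$, then
\[
0\le\sigma-\lambda^*\le4\epsilon,\qquad|\hat q-q(x^*)|\le20\epsilon.
\]
If in addition $\eta>3\epsilon$, then $\sigma=\nu_k$, and the vector \eqref{eq:xk}
satisfies $\|x_k-x^*\|^2\le24\epsilon/\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $-\lambda_1\le\tau\le-\lambda_1+\epsilon$ and
$-\lambda_2-\epsilon\le-\theta_2\le-\lambda_2$. Since $S_k(\lambda)\succ0$ for large
$|\lambda|$, Lemma~\ref{lem:real} shows that Step 3 is well defined and that
\[
\sigma=\max\{\lambda\le\tau:S_k(\lambda)\succeq0\}.
\]
If the \LNGM{} exists, then $\sigma\ge\lambda^*\ge\max\{0,-\theta_2\}$, so the
algorithm passes Step 4. Whenever it passes Step 4, Theorem~\ref{thm:conv} applies.
This proves item 1.

Now suppose that $x^*$ exists. If $\eta\le3\epsilon$, then
$\sigma\le\tau\le\lambda^*+4\epsilon$. If $\eta>3\epsilon$, then
$E'_k<2\epsilon<\eta$ and $\tau\le\lambda^*+4\eta/3$. Lemma~\ref{lem:cover} and
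\eqref{eq:nu} then give $\sigma=\nu_k\le\lambda^*+2\epsilon$, and
Theorem~\ref{thm:main} gives the bound on $x_k$.

Finally, $q(x^*)=a^Tx^*-\lambda^*$, and
$a^T(\hat x-x^*)=-(x^*)^T\big((A+\lambda^*I)\hat x+a\big)$. By item 2 of
Theorem~\ref{thm:conv},
\[
|\hat q-q(x^*)|\le\|(A+\sigma I)\hat x+a\|+2(\sigma-\lambda^*)\le12\epsilon+8\epsilon.
\qedhere
\]
\end{proof}

\subsection{Use in \eTRS}
The algorithm of \cite{STW} for \eTRS{} needs to know whether the \LNGM{} exists,
what its objective value is, and whether it satisfies $b^Tx\le\beta$.
Theorem~\ref{thm:alg} answers the first two questions up to $O(\epsilon)$. For the
third, note that the computed number $\hat\eta:=-\theta_1-\sigma$ is a lower bound on
$\eta$. If $\hat\eta>3\epsilon$, then any \LNGM{} satisfies
\[
|b^Tx^*-b^Tx_k|\le\|b\|\sqrt{24\epsilon/\hat\eta}.
\]
This settles feasibility whenever $|b^Tx_k-\beta|$ exceeds the right side.

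\section{Conclusion}\label{sec:concl}
We have shown that the characterization of the \LNGM{} by a second largest real
eigenvalue survives compression to a Krylov space, provided that one entry of the
projected pencil is corrected. The resulting approximations of the multiplier are
monotone. Their errors, and those of the approximate minimizers, have the optimal
order and are independent of the dimension and of the curvature. Together with the
converse, this brings the number of products needed for the local non-global minimum
value to $O(\sqrt{L/\epsilon}\,\log n)$, the order known for the global minimum value.

The constants have not been optimized, and the lower bounds are proved for
deterministic methods only. We have not studied the compressed pencil in floating
point arithmetic, and we report no numerical tests.

\end{document}
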